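\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Bat}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Bin}{\mathrm{Bin}}
\DeclareMathOperator*{\argmax}{argmax}

\title{Parallelizing Thompson Sampling Across Many Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How often does Thompson Sampling need to see its rewards? For $N$ Bernoulli arms and horizon $T$, Karbasi, Mirrokni and Shadravan showed that $O(N\log T)$ batches preserve its regret up to constant factors. We keep the same Beta posteriors and change only the rule that ends a batch. With a known horizon, the new rule uses $O(\min\{N\log\log T,\ \log^{15}T\})$ batches. This is exponentially fewer in $T$ when there are few arms, and polylogarithmic however many arms there are. The regret guarantees improve as well: we obtain the exact Lai--Robbins constant and a worst-case regret of $O(\sqrt{NT\log N})$. Both regret bounds, and with high probability the polylogarithmic batch bound, also hold when the horizon is unknown. Finally, for $T\ge N^2$ and large $N$, every rule under which Thompson Sampling has near-minimax regret needs $(\ln N)^{1/4}$ batches. Thus, with many arms, the $O(\log\log T)$ batches of arm elimination are out of its reach.
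\end{abstract}

\section{Introduction}

Thompson Sampling (TS) draws a mean for every arm from its posterior and plays the arm with the largest draw \citep{thompson}. When experiments run in parallel, rewards arrive in groups and the posterior stays frozen between two groups. If the sampler is left as it is, the only remaining decision is when to stop and collect the outstanding rewards.

\citet{kms} proposed to do so whenever the pull count of some arm doubles. Their policy, B-TS, uses $O(N\log T)$ batches. With Beta priors, they bound its regret by a constant multiple of the asymptotic optimum and by $O(\sqrt{NT\log T})$. Each arm interrupts the experiment separately, and their simulations show that the number of batches does grow linearly in $N$. So B-TS offers the least parallelism when there are the most alternatives to test.

We show that this is a limitation of the doubling rule and not of TS. Our results concern the unmodified Beta--Bernoulli sampler, with no variance inflation, clipping, forced exploration or elimination.
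\begin{itemize}
\item We introduce Pooled Batch Thompson Sampling (PB-TS). Given the horizon, it never uses more than $O(N\log\log T)$ batches. With or without the horizon, it uses $O(\log^{15}T)$ batches with probability at least $1-T^{-2}$, uniformly over all $N\le T$ and all instances.
\item In both cases PB-TS attains the exact constant of \citet{lai} and has worst-case regret $O(\sqrt{NT\log N})$.
\item For $T\ge N^2$ and large $N$, every batch rule that gives TS a regret of $\sqrt{NT}\,(\ln N)^{O(1)}$ needs $(\ln N)^{1/4}$ batches. For $T=N^c$ with fixed $c\geq2$, the batch complexity of TS is therefore $(\log T)^{\Theta(1)}$.
\end{itemize}

PB-TS lets individual arms run far ahead of their posteriors and charges the excess pulls to one budget shared by all arms. The danger is that a single arm exhausts the budget, then another, and so on for $N$ batches. We show that this requires a \emph{rebound}: the posterior tail of an arm must be small enough for the arm to be passed over in many batches, and must later become large. A change of measure bounds the expected rebound factor by a power of $\log T$.

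\section{Related Work}

Sequential TS with Beta priors attains the Lai--Robbins constant \citep{kaufmann,ag}. Its worst-case regret was bounded by $O(\sqrt{NT\log T})$ in \citet{ag} and by $O(\sqrt{NT\log N})$ in \citet{jin23}. We recover these sequential guarantees with few batches.

The closest work is \citet{kms}, which also treats Gaussian and clipped samplers, always with $O(N\log T)$ batches. \citet{ko} use a Gaussian sampler with inflated variance for rewards in $[0,1]$. Their horizon-free policy has regret $O(\sqrt{NT\log T})$ and logarithmic problem-dependent regret, without the optimal constant. It uses $O(N\log T)$ batches in the worst case and $O(N\log\log T)$ in expectation on a fixed instance. \citet{ko2} prove almost sure asymptotic results for Gaussian priors on a fixed instance. \citet{kz} obtain regret $O(\sqrt{T\log T})$ with $O(\log\log T)$ batches for two arms and a known horizon, after inflating the variance by $\ln(2T)$ and pruning arms. \citet{langevin} extend the doubling rule to approximate posteriors. To our knowledge, all earlier worst-case frequentist guarantees for batch TS with general $N$ use a batch bound of at least order $N\log T$.

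Policies that choose their allocations freely can do with fewer batches. Elimination has near-minimax regret with $O(\log\log T)$ batches for any $N$, and this order is necessary for Gaussian rewards \citep{cds,perchet,gao}. \citet{ren} add asymptotic optimality for Gaussian linear bandits. Theorem~\ref{thm:lower} shows that no batch rule brings TS down to this number. \citet{jin21} show that a horizon-free policy cannot be asymptotically optimal with $O(\log\log T)$ batches, so our $O(N\log\log T)$ bound has to use the horizon.

We borrow several ideas. Comparing the pulls of an arm with its observed rewards comes from \citet{kms}. Faster than geometric growth comes from the grids of \citet{cds,perchet,gao}, and closely spaced checkpoints for the exact constant appear in \citet{jin21}. Our regret decompositions and inequality~\eqref{eq:ag} follow \citet{ag}, and Lemma~\ref{lem:peel} is the peeling argument of \citet{gc}. The shared budget, the analysis of its number of batches, and the lower bound are the new parts.

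\section{Preliminaries and Problem Formulation}

\paragraph{Stochastic Multi-Armed Bandit.}
There are $N\ge2$ arms and $T\ge N$ rounds. Arm $a$ gives independent Bernoulli rewards with unknown mean $\mu_a\in[0,1]$. Let $\mu_1=\max_a\mu_a$ and $\Delta_a=\mu_1-\mu_a$. If $a(t)$ is the arm played in round $t$, the regret is $\Reg(T)=\Ex\sum_{t\le T}\Delta_{a(t)}$. We write $d(p,q)$ for the Kullback--Leibler divergence between Bernoulli distributions. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are absolute. Logarithms inside $O(\cdot)$ are taken to be at least one.

\paragraph{Batch Thompson Sampling.}
Let $k_a(t)$ be the number of pulls of arm $a$ before round $t$. Let $n_a(t)\le k_a(t)$ be the number of its rewards observed before round $t$, and let $S_{a,n}$ be the sum of its first $n$ rewards. In round $t$, TS draws independently
\begin{equation}\label{eq:ts}
\theta_a(t)\sim \mathrm{Beta}\big(1+S_{a,n_a(t)},\ 1+n_a(t)-S_{a,n_a(t)}\big)
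\quad\text{and selects}\quad a(t)=\argmax_a\theta_a(t).
\end{equation}
After each round, a \emph{batch rule} decides whether to \emph{query}, which reveals all outstanding rewards and ends the batch. The rule may use the observed rewards, the samples drawn so far and its own randomness. A whole batch can therefore be generated before any of its pulls is carried out. We denote by $\Bat(T)$ the number of batches that meet rounds $1,\dots,T$. B-TS is one such rule.

\section{Pooled Batch Thompson Sampling for Stochastic Multi-armed Bandit}

PB-TS takes a planning horizon $T_0$ with $N\le T_0\le T$. We set $T_0=T$ if the horizon is known and $T_0=N$ otherwise. Define
\[
H=\frac{T_0}{N},\qquad \phi(s)=2\max\{s,\ s^{2/3}H^{1/3}\},\qquad \beta_r=\frac{N}{r\ln^2(r+1)} .
\]
Arm $a$ is \emph{overdue} in round $t$ if $k_a(t)+1\ge\phi(n_a(t)+1)$. Pulling an overdue arm adds $1/\phi(n_a(t)+1)$ to a common \emph{debt}. The $r$-th batch ends when the debt reaches $\beta_r$. This is test (A) in Algorithm~\ref{alg}. Test (B) is needed only for the exact asymptotic constant. It uses $\lambda_t=\ln\max\{t,T_0\}$ and, when $\lambda_t\ge2$, $g_t=\sqrt{\ln\lambda_t}$.

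\begin{algorithm}[t]
\caption{\textbf{Pooled Batch Thompson Sampling (PB-TS)}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $r\gets1$, $D\gets0$
\For{$t=1,2,\dots$}
\State Select $a=a(t)$ by \eqref{eq:ts} and add it to the batch
\If{$k_a(t)+1\ge\phi(n_a(t)+1)$}
\State $D\gets D+1/\phi(n_a(t)+1)$
\EndIf
\State Test (A): $D\ge\beta_r$
\State Test (B): $N\le\lambda_t$ and $n_a(t)\le g_t\lambda_t$ and $k_a(t)+1-n_a(t)\ge\lambda_t/g_t$
\If{(A) or (B) holds}
\State Query the batch, update all posteriors, $r\gets r+1$, $D\gets0$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Number of Batches.}
Our main result is part (ii) of the next theorem.

\begin{theorem}\label{thm:batches}
On every instance, and for all $N\le T_0\le T$, PB-TS satisfies the following.
\begin{enumerate}
\item[(i)] On every run $\Bat(T)=O(N\log T)$. If $T_0=T$, then on every run $\Bat(T)=O(N\log\log T)$.
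\item[(ii)] With probability at least $1-T^{-2}$, $\Bat(T)=O(\log^{15}T)$.
\item[(iii)] If $T_0=T$ and the instance is fixed and has a unique optimal arm, then $\limsup_{T\to\infty}\Ex[\Bat(T)]/\ln\ln T\le C$, where $C$ depends neither on $N$ nor on the means.
\end{enumerate}
\end{theorem}
Appendix~\ref{app:batches} contains the proof.

\begin{remark}
We have not optimized the exponent $15$, which does not enter the algorithm. Bound (ii) is smaller than bound (i) only for very large $N$. Its point is that no polynomial dependence on $N$ is needed.
\end{remark}

\paragraph{Regret Bounds with Beta Priors.}
The next two theorems hold for any choice of $T_0\in[N,T]$, which may depend on $T$.

\begin{theorem}\label{thm:lr}
On every fixed instance, PB-TS satisfies
\[
\limsup_{T\to\infty}\frac{\Reg(T)}{\ln T}\le\sum_{a:\Delta_a>0}\frac{\Delta_a}{d(\mu_a,\mu_1)} .
\]
\end{theorem}
The right side is the lower bound of \citet{lai}. See Appendix~\ref{app:lr} for the proof.

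\begin{theorem}\label{thm:minimax}
On every instance and for every $T\ge N$, PB-TS satisfies $\Reg(T)\le C\sqrt{NT\ln N}$.
\end{theorem}
See Appendix~\ref{app:minimax} for the proof.

When $T$ is known, we can stop querying once the bound of Theorem~\ref{thm:batches}(ii) is reached. This changes the run with probability at most $T^{-2}$, so it adds at most $1/T$ to the regret.

\begin{corollary}\label{cor}
For a known horizon, there is a batch rule under which TS satisfies the bounds of Theorems~\ref{thm:lr} and~\ref{thm:minimax} and uses $O(\min\{N\log\log T,\ \log^{15}T\})$ batches on every run.
\end{corollary}

\begin{remark}
The same upper bounds hold for rewards in $[0,1]$ if each reward is replaced by a Bernoulli variable with that mean, as in \citet{kms}.
\end{remark}

\section{A Lower Bound for Batch Thompson Sampling}

One may ask whether a better rule would give $O(\log\log T)$ batches for all $N$. It would not.

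\begin{theorem}\label{thm:lower}
Fix $\kappa\ge0$ and let $T\ge N^2$. Consider any batch rule, possibly depending on $N$ and $T$, under which TS has $\Reg(T)\le\sqrt{NT}(\ln N)^\kappa$ on every Bernoulli instance. When all means equal $1/2$,
\[
\Pr\big(\Bat(T)\le(\ln N)^{1/4}\big)\to0\qquad\text{as }N\to\infty,
\]
uniformly in $T$ and in the rule.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In one batch, nearly all arms that receive a fair share of the pulls have their upper posterior quantiles in a narrow band. A large update scatters these quantiles over many bands, and TS then has to visit the bands one at a time.

\section{Conclusion}

With a shared budget for overdue pulls, unmodified Thompson Sampling keeps its sequential regret guarantees using polylogarithmically many batches for any number of arms. Some power of $\log N$ is unavoidable. The right exponent for polynomial horizons lies between $1/4$ and $15$ and remains open. We have not treated contextual bandits, and our horizon-free rule does not recover the doubly logarithmic fixed-instance batch count of \citet{ko}.

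\appendix
\section*{Appendices}

\section{Pooled Batch Thompson Sampling}

\subsection{Notations and Definitions}

We draw an infinite table of rewards for each arm in advance. Let $\F_t$ be generated by all the tables and by the samples of the rounds before $t$. Put $\ell=\ln(eT)$.

\begin{definition}
Let $M(t)=\max_a\theta_a(t)$, $G_t(y)=\Pr(M(t)\le y\mid\F_t)$ and $p_a(t)=\Pr(a(t)=a\mid\F_t)$. The last two are constant within a batch. For $y\in(0,1)$, let $f_a(n,y)$ be the mass above $y$ of the posterior of arm $a$ after $n$ observations. Let $x_{a,n}(y)=n\,d(S_{a,n}/n,y)$ if $S_{a,n}<ny$, and $x_{a,n}(y)=0$ otherwise.
\end{definition}

\begin{definition}
The \emph{scale} of a count $n\geq0$ is the power of two $m$ with $m\le n+1<2m$. The scale of arm $a$ in round $t$ is that of $n_a(t)$. The counts $n<T$ have at most $2\ell$ scales.
\end{definition}

For a given value of $S_{a,n}$, the Beta--binomial identity reads $f_a(n,y)=\Pr(\Bin(n+1,y)\le S_{a,n})$. Dropping the last trial gives
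\begin{equation}\label{eq:drop}
f_a(n,y)\le\Pr(\Bin(n,y)\le S_{a,n}),\qquad 1-f_a(n,y)\le\Pr(\Bin(n,y)\ge S_{a,n}).
\end{equation}
Arm $a$ is played if its sample is the only one above $y$. Hence
\begin{equation}\label{eq:ag}
G_t(y)\le\frac{1-f_a(n_a(t),y)}{f_a(n_a(t),y)}\;p_a(t).
\end{equation}

We use two standard tools. The maximal Chernoff bound states that $\Pr(\exists n\ge\nu:S_{a,n}\le nz)\le e^{-\nu d(z,\mu_a)}$ for $z<\mu_a$ and $\nu>0$, and symmetrically for $z>\mu_a$. Next, let $Y_t\in[0,1]$ be adapted, with conditional means $\bar Y_t$. For sums over a fixed interval,
\begin{equation}\label{eq:mart}
\Pr\Big(\sum Y_t>2\sum\bar Y_t+u\Big)\le e^{-u},\qquad \Pr\Big(\sum\bar Y_t>2\sum Y_t+2u\Big)\le e^{-u},
\end{equation}
because $\exp\sum(Y_t-2\bar Y_t)$ and $\exp\sum(\bar Y_t/2-Y_t)$ are supermartingales.

\begin{lemma}\label{lem:conc}
Let $\psi(y)=\arcsin\sqrt y$ and $u,\nu>0$.
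\begin{enumerate}
\item[(a)] $\Pr(\exists n\ge\nu:|\psi(S_{a,n}/n)-\psi(\mu_a)|\ge u)\le2e^{-\nu u^2/2}$.
\item[(b)] After $n\ge1$ observations, the posterior mass of $\{\theta:|\psi(\theta)-\psi(S_{a,n}/n)|\ge u\}$ is at most $2e^{-nu^2/2}$.
\item[(c)] For every $t$, $\Pr(n_a(t)\ge\nu,\ |\theta_a(t)-\mu_a|\ge u)\le4e^{-\nu u^2/8}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $v=|\psi(p)-\psi(q)|\le\pi/2$. The divergence dominates the squared Hellinger distance, so $d(p,q)\ge2-2\cos v\ge v^2/2$. Part (a) now follows from the maximal Chernoff bound, and (b) from \eqref{eq:drop} and the Chernoff bound. Since $|p-q|\le v$, applying both with $u/2$ gives (c).
\end{proof}

\begin{lemma}\label{lem:tail}
Let $y\in(0,1)$, $x=x_{a,n}(y)$ and $h=\min\{1,(n+1)(1-y)\}$. Then
\[
c\,h\,e^{-x}(1+x)^{-3/2}\le f_a(n,y)\le h\,e^{-x}.
\]
\end{lemma}
\begin{proof}
Put $s=1-y$ and $F=n-S_{a,n}$. Let $J\sim\Bin(n,s)$ and $\pi=\Pr(J\ge F)$. Since $\Pr(\Bin(n+1,s)=j+1)=\frac{(n+1)s}{j+1}\Pr(J=j)$, we have
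\[
f_a(n,y)=\pi\,(n+1)s\;\Ex\big[(J+1)^{-1}\mid J\ge F\big].
\]
Together with \eqref{eq:drop} and $\pi\le e^{-x}$, this gives the upper bound.

The trials after the $F$-th success of $J$ are fresh, so $\Ex[J\mid J\ge F]\le F+ns$. If $F>ns$, the variational formula for $d$ gives $x\ge F-n\ln(1+(e-1)s)$. So $F\le x+2ns$ in all cases. By Jensen's inequality,
\[
f_a(n,y)\ge\frac{\pi\,(n+1)s}{1+x+3ns}\ge\frac{\pi h}{4+x}.
\]
\citet{zs} prove that $\Pr(\Bin(n,y)\le k)\ge\Phi\big(\mathrm{sgn}(k/n-y)\sqrt{2n\,d(k/n,y)}\big)$ for $1\le k<n$, where $\Phi$ is the standard normal distribution function. Thus $\pi\ge\Phi(-\sqrt{2x})\ge ce^{-x}(1+x)^{-1/2}$. In the remaining cases $S_{a,n}\in\{0,n\}$ we have $\pi=e^{-x}$.
\end{proof}

\begin{lemma}\label{lem:peel}
Let $y\in(0,1)$ with $y\le\mu_a$, and let $u\ge0$. For each scale $m$, the probability that $x_{a,n}(y)\ge u$ for some $n$ of scale $m$ is at most $C(1+u)e^{-u}$.
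\end{lemma}
\begin{proof}
Assume $u>1$. Cover the positive counts of scale $m$ by $O(u)$ intervals $[\nu,(1+1/u)\nu]$. In such an interval, $x_{a,n}(y)\ge u$ implies $S_{a,n}/n<y$ and $d(S_{a,n}/n,\mu_a)\ge d(S_{a,n}/n,y)\ge(u-1)/\nu$. By the maximal Chernoff bound, this happens with probability at most $e^{1-u}$.
\end{proof}

The next lemma controls rebounds. It requires no relation between $\mu_a$ and $y$.

\begin{lemma}\label{lem:rebound}
For $y\in(0,1)$ define
\[
Z_a(y)=\max_{0\le n'\le n<T}\exp\big(\min\{x_{a,n'}(y),5\ell\}-x_{a,n}(y)\big).
\]
Then $Z_a(y)\ge1$ and $\Ex[Z_a(y)]\le C\ell^4$.
\end{lemma}
\begin{proof}
Taking $n'=n=0$ gives $Z_a(y)\ge1$. Write $x_n=x_{a,n}(y)$, and let $\Pr_z$ be the law of the table of arm $a$ when its mean is $z$. For integers $u,v\geq0$, let $A_{u,v}$ be the event that $x_{n'}\ge u$ and $x_n\le v$ for some $n'\le n<T$. For $z\ge y$, Lemma~\ref{lem:peel} and a union bound over scales give $\Pr_z(A_{u,v})\le C\ell(1+u)e^{-u}$.

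Let $z<y$. The likelihood ratio of $\Pr_z$ to $\Pr_y$ on the first $n$ rewards is at most $e^{x_n}$. Indeed, it equals $\exp(n\,d(S_{a,n}/n,y)-n\,d(S_{a,n}/n,z))$, which is at most one when $S_{a,n}\geq ny$. Change measure at the first $n$ that witnesses $A_{u,v}$. This is a stopping time at which $x_n\le v$, so $\Pr_z(A_{u,v})\le e^v\Pr_y(A_{u,v})$. For every mean, therefore,
\[
\Pr(A_{u,v})\le C\ell(1+u)e^{v-u}.
\]
At a maximizing pair $(n',n)$, set $u=\lfloor\min\{x_{n'},5\ell\}\rfloor$ and $v=\lceil x_n\rceil$. Then $u,v\le5\ell+1$, the event $A_{u,v}$ holds, and $Z_a(y)\le e^{u-v+2}$. Each of the $O(\ell^2)$ pairs $(u,v)$ contributes $O(\ell^2)$ to the expectation.
\end{proof}

\subsection{Problem-dependent Regret Bound with Beta Priors}\label{app:lr}

\begin{proof}[Proof of Theorem~\ref{thm:lr}]
In this proof, constants may depend on the instance and on the thresholds chosen below. We discard the $O(1)$ rounds $t<e^N$, so that $N\le\lambda_t$. Call arm $b$ \emph{young} in round $t$ if $n_b(t)\le g_t\lambda_t$. Since $g_t\lambda_t\ge\ln t\sqrt{\ln\ln t}$, Lemma~\ref{lem:conc}(c) gives, for every $u>0$,
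\begin{equation}\label{eq:old}
\sum_t\Pr\big(b\text{ is not young in round }t,\ |\theta_b(t)-\mu_b|\ge u\big)=O(1).
\end{equation}
Let $D_T=\lceil\max_{2\le\lambda\le\ln T}\lambda/\sqrt{\ln\lambda}\rceil=o(\ln T)$. By test (B), a batch contains at most $D_T$ pulls of a given arm made while it is young. All pulls of an arm with the same observed count lie in one batch. So each arm has at most $D_T$ young pulls at each observed count.

Fix a suboptimal arm $a$ and thresholds $\mu_a<q<y<\mu_1$. If $a(t)=a$, then $M(t)\le y$ or $\theta_a(t)>y$.

\emph{Rounds with $M(t)\le y$.} By \eqref{eq:old} and \eqref{eq:ag}, both applied to arm $1$, their expected number is at most
\[
O(1)+D_T\sum_{n\ge0}\Ex\left[\frac{1-f_1(n,y)}{f_1(n,y)}\right].
\]
We check that the series converges. Its first term is finite. Choose $z\in(y,\mu_1)$ and $\gamma>0$ with $d(z,y)+\gamma\le d(z,\mu_1)$, and let $n\ge1$. For $j\le zn$ we have $\Pr(S_{1,n}=j)\le e^{-\gamma n}\Pr(\Bin(n,y)=j)$. When $S_{1,n}=j$ we also have $f_1(n,y)\ge(1-y)\Pr(\Bin(n,y)=j)$. These values of $j$ thus contribute at most $(n+1)e^{-\gamma n}/(1-y)$. When $S_{1,n}>zn$, \eqref{eq:drop} gives $1-f_1(n,y)\le e^{-nd(z,y)}$. The series converges, so these rounds contribute $o(\ln T)$.

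\emph{Pulls of $a$ with $\theta_a(t)>y$.} By \eqref{eq:old} we need only count young pulls. Put $n^*=\ln T/d(q,y)$. At most $n^*+D_T$ of them have $n_a(t)\le n^*$. Those with $S_{a,n_a(t)}>q\,n_a(t)$ have expected number at most $D_T\sum_{n\geq1}e^{-nd(q,\mu_a)}=o(\ln T)$. In all other rounds $f_a(n_a(t),y)\le e^{-n^*d(q,y)}=1/T$, so they contribute at most one.

Hence $\limsup_T\Ex[k_a(T+1)]/\ln T\le1/d(q,y)$. Let $q\downarrow\mu_a$ and $y\uparrow\mu_1$, multiply by $\Delta_a$, and sum over $a$.
\end{proof}

\subsection{Problem-independent Regret Bound with Beta Priors}\label{app:minimax}

The budget enters the regret analysis only through the following count.

\begin{lemma}\label{lem:count}
On every run and for every integer $m\ge1$, at most $C(Nm)^{2/3}T^{1/3}$ rounds $t\le T$ have $n_{a(t)}(t)<m$.
\end{lemma}
\begin{proof}
We may assume $Nm\le T$. Each arm has at most $\phi(m)$ such pulls while it is not overdue. Each arm has at most $m$ such pulls that end a batch, because its observed count then increases. Every other such pull adds at least $1/\phi(m)$ to a debt that stays below the current budget. There are at most $\phi(m)\sum_r\beta_r\le CN\phi(m)$ of these. Finally, $Nm\le N\phi(m)\le2(Nm)^{2/3}T^{1/3}$, since $H\le T/N$.
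\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Since $\Delta_{a(t)}=(\mu_1-M(t))+(\theta_{a(t)}(t)-\mu_{a(t)})$, we have $\Reg(T)\le\int_0^1(U(\epsilon)+V(\epsilon))\,d\epsilon$, where
\[
U(\epsilon)=\sum_{t\le T}\Pr(M(t)<\mu_1-\epsilon),\qquad V(\epsilon)=\sum_{t\le T}\Pr(\theta_{a(t)}(t)>\mu_{a(t)}+\epsilon).
\]
Both are at most $T$.

\emph{The term $V$.} Let $\epsilon=\xi\sqrt{N\ln N/T}\le1$ with $\xi\ge1$, and put $m=\lceil8\epsilon^{-2}\ln(N\xi^2)\rceil$. Lemmas~\ref{lem:count} and~\ref{lem:conc}(c) give
\[
V(\epsilon)\le C(Nm)^{2/3}T^{1/3}+4NTe^{-m\epsilon^2/8}\le CT\xi^{-4/3}\ln(e\xi).
\]
So $\int_0^1V\le C\sqrt{NT\ln N}$.

\emph{The term $U$.} Now let $\epsilon=\xi\sqrt{N/T}\le1$ with $\xi\ge1$. We may assume $y=\mu_1-\epsilon>0$. Put $m^*=\lceil8\epsilon^{-2}\ln(e\xi^2)\rceil$. By Lemma~\ref{lem:conc}(c), the rounds with $n_1(t)\ge m^*$ contribute at most $4T/\xi^2$.

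In the other rounds arm $1$ has a scale $m\le m^*$. Let $f_{\min}$ be the minimum of $f_1(n,y)$ over the counts $n$ of scale $m$. Conditionally on the tables, \eqref{eq:ag} and Lemma~\ref{lem:count} bound the contribution of this scale by $\min\{T,A_m/f_{\min}\}$, where $A_m=C(Nm)^{2/3}T^{1/3}$.

Put $h_m=\min\{1,m\epsilon\}$ and note that $1-y\ge\epsilon$. On this scale Lemma~\ref{lem:tail} gives $f_1(n,y)\ge ch_me^{-1.05x_{1,n}(y)}$, and the bound of Lemma~\ref{lem:peel} is at most $Ce^{-0.95u}$. Hence $\Pr(f_{\min}\le\delta h_m)\le C\delta^{0.9}$ for all $\delta>0$. Integrating this tail and using $1/h_m\le1+1/(m\epsilon)$,
\[
\Ex\min\Big\{T,\frac{A_m}{f_{\min}}\Big\}\le CT\Big(\frac{A_m}{Th_m}\Big)^{0.9}\le CT\xi^{-1.2}\big((m\epsilon^2)^{0.6}+m^{-0.3}\big).
\]
Summing over the powers of two $m\le m^*$ gives $U(\epsilon)\le CT\xi^{-1.2}\ln(e\xi)$. So $\int_0^1U\le C\sqrt{NT}$.
\end{proof}

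\subsection{Number of Batches}\label{app:batches}

\begin{proof}[Proof of Theorem~\ref{thm:batches}(i) and (iii)]
Charge each query to the arm pulled last. If test (A) holds, that arm is overdue, so the query raises $s=n_a+1$ to at least $\phi(s)$. While $s<H$, this replaces $\log_2(H/s)$ by at most $\frac23\log_2(H/s)-1$. After $O(\log\log H)$ such queries we have $s\ge H$, and each further one at least doubles $s$. So arm $a$ is charged at most $O(\log\log H)+\log_2(1+k_a(T+1)/H)$ queries of type (A). By concavity, their total is $O(N\log\log H+N\log(1+T/T_0))$.

For test (B), group the rounds according to $\lambda_t\in[2^i,2^{i+1})$, $i\ge1$. Within a group, a query charged to $a$ requires $n_a\le2^{i+1}g_T$ and raises $n_a$ by at least $2^i/g_T$. So there are at most $2g_T^2+1$ per arm and group. There is one group if $T_0=T$, and there are $O(\log\log T)$ in general. This proves (i). Test (B) requires $N\le\ell$, so we have also shown that it causes $O(\ell^2)$ queries in all cases.

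For (iii), the optimal arm is charged $O(\log\log T+\log N)$ queries. For a suboptimal arm, $\Ex[k_a(T+1)]/\ln T$ stays bounded by Theorem~\ref{thm:lr}. It is charged for test (A) only if $k_a(T+1)\ge(T/N)^{1/3}$, which has probability $o(1)$. It is charged at most $k_a(T+1)g_T/\ln T$ queries of type (B). Its expected charge is therefore $o(\ln\ln T)$.
\end{proof}

The rest of this subsection proves part (ii). By (i) we may assume $N\ge\ell^2$. Since $\Bat(T)\le T$, we may also assume that $T$ exceeds any given absolute constant. Set $K=\lceil\ell^{11}\rceil\le T$. The last batch is cut off at round $T$.

\paragraph{A good event.}
Let $\mathcal E$ be the event that, for all arms $a$, all $1\le n\le T$ and all intervals $I\subseteq\{1,\dots,T\}$,
\begin{equation}\label{eq:good}
|\psi(S_{a,n}/n)-\psi(\mu_a)|\le\sqrt{10\ell/n},\qquad \sum_{t\in I}p_a(t)\le2\,|\{t\in I:a(t)=a\}|+10\ell .
\end{equation}
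By Lemma~\ref{lem:conc}(a) and \eqref{eq:mart}, $\Pr(\mathcal E^c)\le(2T^2+T^3)e^{-5\ell}$. On $\mathcal E$, Lemma~\ref{lem:conc}(b) shows that whenever arm $a$ has scale at least $m$,
\begin{equation}\label{eq:local}
\Pr\big(|\psi(\theta_a(t))-\psi(\mu_a)|>9\sqrt{\ell/m}\ \big|\ \F_t\big)\le T^{-5}.
\end{equation}
For $m\ge2$ this uses $n_a(t)\ge m/2$. For $m=1$ it is trivial.

\paragraph{Levels.}
For a scale $m$, let $Y_m$ consist of the points of $[0,1-T^{-5}]$ of the form
\[
\sin^2\big(i/\sqrt{\ell m}\big)\quad\big(0\le i\le\tfrac\pi2\sqrt{\ell m}\big)\qquad\text{or}\qquad1-T^{-5}(1+1/\ell)^i\quad(i\ge0),
\]
with $i$ an integer. For positive $y\in Y_m$, let $y^-$ be its predecessor. The \emph{window} of arm $a$ at scale $m$ is the nonempty deterministic set
\[
W_{a,m}=\{y\in Y_m\setminus\{0\}:\ |\psi(y)-\psi(\mu_a)|\le10\sqrt{\ell/m}\}.
\]
An interval of $\psi$-length $20\sqrt{\ell/m}$ contains $O(\ell^2)$ points of $Y_m$. In particular $|W_{a,m}|=O(\ell^2)$.

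\begin{lemma}\label{lem:levels}
On $\mathcal E$, if arm $a$ has scale $m$ in round $t\le T$, then
\[
p_a(t)\le C\sum_{y\in W_{a,m}}\big(G_t(y)f_a(n_a(t),y)+T^{-4}\big).
\]
\end{lemma}
\begin{proof}
Write $n=n_a(t)$ and $f=f_a(n,\cdot)$. By Lemma~\ref{lem:tail}, $f(1-T^{-5})\le T^{-4}$. With \eqref{eq:local}, this shows that $\theta_a(t)\in(y^-,y]$ for some $y\in W_{a,m}$, except with probability $2T^{-4}$. If $a$ is then played, all other samples are at most $y$. Since $f(y^-)-f(y)\le f(y^-)(1-f(y))$, we get
\[
p_a(t)\le2T^{-4}+\sum_{y\in W_{a,m}}G_t(y)f(y^-).
\]

It remains to compare $f(y^-)$ with $f(y)$. The two families of grid points ensure that
\[
y-y^-\le\frac{1-y}{\ell},\qquad y-y^-\le\frac{2\sqrt{y(1-y^-)}}{\sqrt{\ell m}}\le\sqrt{\frac{8y(1-y)}{\ell m}} .
\]
Write the likelihood ratio of Bernoulli$(y^-)$ to Bernoulli$(y)$ as $1+\zeta$. Under the latter law, $\zeta\le1/\ell$, $\Ex\zeta=0$ and $\Ex\zeta^2\le8/(\ell m)$. Hence $\Ex(1+\zeta)^\ell\le\Ex[1+\ell\zeta+\ell^2\zeta^2]\le e^{8\ell/m}$. H\"older's inequality for $n+1<2m$ trials now gives
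\[
f(y^-)\le e^{16}f(y)^{1-1/\ell}\le e^{21}\big(f(y)+T^{-5}\big).\qedhere
\]
\end{proof}

\begin{definition}
If $t$ is the $j$-th round of its batch, its \emph{exposure} at level $y$ is $w_t(y)=j\,G_t(y)$. The exposure of a batch is that of its last round. Round $t$ is \emph{novel} if there are an arm $a$, with current scale $m$, and a level $y\in W_{a,m}$ such that $w_t(y)\ge1/T$ and fewer than $K$ earlier batches have exposure at least $w_t(y)/2$ at $y$. Otherwise round $t$ is \emph{routine}.
\end{definition}

Whether $t$ is routine is determined by $\F_t$. Exposure increases within a batch, so the routine rounds form an initial segment of it. We first show that few batches contain novel rounds. We then show that an arm needs a rebound to be pulled often in routine rounds.

\begin{lemma}\label{lem:novel}
On $\mathcal E$, at most $CK\ell^4$ batches contain a novel round.
\end{lemma}
\begin{proof}
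The last round of such a batch is novel. Choose a witness $(a,m,y)$ for it. Classify the batch by $m$ and by the interval $[2^j,2^{j+1})$ that contains its exposure at $y$. This exposure lies in $[1/T,T]$, so there are $O(\ell^2)$ classes. Fix a class with more than $K$ batches, and list its witness levels $y_1,y_2,\dots$ in time order.

If $i<i'$ and $y_i\le y_{i'}$, then the $i$-th batch has exposure at least $2^j$ at $y_{i'}$. By novelty, each term of the list has fewer than $K$ earlier terms that are at most as large. So each value occurs at most $K$ times, and every term after the $K$-th is below $y^*=\max_{i\le K}y_i$.

Let $a$ be the witness arm of $y^*$. Its scale is at least $m$ in all later batches. For $i>K$, the $i$-th batch has $G_t(y_i)\ge T^{-2}$, so $\theta_a(t)\le y_i$ with conditional probability at least $T^{-2}$. By \eqref{eq:local},
\[
\psi(y_i)\ge\psi(\mu_a)-9\sqrt{\ell/m}\ge\psi(y^*)-19\sqrt{\ell/m}.
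\]
Thus the terms after the $K$-th take $O(\ell^2)$ values, and the class has $O(K\ell^2)$ batches.
\end{proof}

\begin{lemma}\label{lem:routine}
On $\mathcal E$, suppose that arm $a$ has observed count $n$, of scale $m$, during some batch. Then the sum of $p_a(t)/(n+1)$ over the routine rounds of this batch is at most
\[
\gamma_{a,m}:=\frac{C\ell^{7/2}}{K}\sum_{y\in W_{a,m}}Z_a(y).
\]
\end{lemma}
\begin{proof}
Let $t$ be the last routine round of the batch, if there is one. By Lemma~\ref{lem:levels}, and since $Z_a(y)\ge1$ and $K\le T$, it suffices to show for each $y\in W_{a,m}$ that
\begin{equation}\label{eq:goal}
w_t(y)\frac{f_a(n,y)}{n+1}\le\frac{C\ell^{7/2}}{K}Z_a(y).
\end{equation}
This is clear if $w_t(y)<1/T$. Otherwise there are $K$ earlier batches with exposure at least $w_t(y)/2$ at $y$. In at least $K/(2\ell)$ of them, arm $a$ has one and the same scale $m'$.

Let $I$ run from the start of the first of these batches until just before the start of the last. All pulls have been observed when a batch starts, so $a$ is pulled fewer than $m'$ times in $I$. By \eqref{eq:good}, $\sum_{\tau\in I}p_a(\tau)\le12m'\ell$. The interval $I$ contains at least $K/(4\ell)$ of the batches in question. In one of them, the sum of $p_a$ is therefore at most $48m'\ell^2/K$. Let $n'\le n$ be the observed count of $a$ in that batch. By \eqref{eq:ag}, the same sum is at least $f_a(n',y)w_t(y)/2$. As $m'\le n'+1$,
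\begin{equation}\label{eq:past}
w_t(y)\frac{f_a(n',y)}{n'+1}\le\frac{96\ell^2}{K}.
\end{equation}

Suppose $x_{a,n'}(y)\le5\ell$. By the two sides of Lemma~\ref{lem:tail} and the definition of $Z_a(y)$,
\[
\frac{f_a(n,y)}{n+1}\le\min\Big\{\frac1{n'+1},1-y\Big\}e^{-x_{a,n'}(y)}Z_a(y)\le C\ell^{3/2}Z_a(y)\frac{f_a(n',y)}{n'+1},
\]
and \eqref{eq:past} gives \eqref{eq:goal}. If instead $x_{a,n'}(y)>5\ell$, then $f_a(n,y)\le e^{-x_{a,n}(y)}\le T^{-5}Z_a(y)$, and \eqref{eq:goal} follows from $w_t(y)\le T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:batches}(ii)]
Let $R=\lceil C_1\ell^{15}\rceil$, with $C_1$ chosen below, and put $\beta=\beta_R$. Call a pair $(a,m)$ \emph{heavy} if $\gamma_{a,m}\ge\beta$ and \emph{light} otherwise. Define
\[
\Gamma=\sum_a\sum_m\min\{1,\gamma_{a,m}/\beta\}.
\]
There are at most $\Gamma$ heavy pairs, and the sum of $\gamma_{a,m}$ over the light pairs is at most $\beta\Gamma$. By Lemma~\ref{lem:rebound},
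\[
\Ex[\Gamma]\le\frac{C\,N\ell\cdot\ell^{7/2}\cdot\ell^2\cdot\ell^4}{K\beta}\le\frac{CR\ln^2(R+1)}{\sqrt\ell}.
\]
The inner sums in $\Gamma$ lie in $[0,2\ell]$ and depend on different tables, so they are independent. By \eqref{eq:mart}, except with probability $e^{-5\ell}$,
\begin{equation}\label{eq:Gamma}
\Gamma\le2\Ex[\Gamma]+10\ell^2.
\end{equation}

An arm is overdue at a given scale in at most one batch, because the next query at least doubles $n_a+1$. Let $D^*$ be the total debt added, over all batches, by light pairs in routine rounds. Its increments lie in $[0,1]$. Being light, routine or overdue is determined by $\F_t$. On $\mathcal E$, Lemma~\ref{lem:routine} and $\phi(s)\ge s$ show that the conditional means of the increments sum to at most $\beta\Gamma$. By \eqref{eq:mart}, on $\mathcal E$ and outside a further event of probability $e^{-5\ell}$,
\begin{equation}\label{eq:debt}
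D^*\le2\beta\Gamma+5\ell.
\end{equation}
So $\mathcal E$, \eqref{eq:Gamma} and \eqref{eq:debt} hold together with probability at least $1-T^{-2}$.

Suppose that they hold and that $\Bat(T)>R$. Each of the first $R$ batches has a budget of at least $\beta$. Each therefore contains a novel round, or ends by test (B), or has an overdue heavy pair, or contributes at least $\beta$ to $D^*$. Counting the four kinds,
\[
R\le CK\ell^4+C\ell^2+\Gamma+\Big(2\Gamma+\frac{5\ell}{\beta}\Big)\le C_2\ell^{15}+\frac{C_2R\ln^2(R+1)}{\sqrt\ell}.
\]
The last step uses $N\ge\ell^2$, and $C_2$ does not depend on $C_1$. Take $C_1=2C_2$. Since $\ln^2(R+1)/\sqrt\ell\to0$, this is a contradiction once $T$ exceeds an absolute constant.
\end{proof}

\section{Lower Bound for Batch Thompson Sampling}\label{app:lower}

\subsection{Notations and Definitions}

We keep the notation $f_a$, $G_t$, $p_a$, with the randomness of the rule included in $\F_t$. We regard round $T$ as followed by a query. Constants may now depend on $\kappa$, and $N$ is large. Put
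\[
L=\ln N,\quad\rho=L^{\kappa+1},\quad H=T/N\ge N,\quad b=\lfloor L^{1/4}\rfloor,\quad\delta=H\rho^{-14},\quad\alpha=\frac{\rho^{-16}}N,\quad\alpha'=\frac{\rho^3}N .
\]
All means equal $1/2$ unless stated otherwise. A random set of arms is \emph{negligible} if its expected size is $o(N)$, uniformly in $T$ and the rule. We will show that, on $\mathcal A=\{\Bat(T)\le b\}$, a bounded number of negligible sets cover all arms. Then $N\Pr(\mathcal A)=o(N)$, which is Theorem~\ref{thm:lower}.

\begin{definition}
The \emph{level} $y_j\in(0,1)$ of batch $j$ solves $G_t(y_j)=N^{-2}$ for $t$ in that batch. Arm $a$ is \emph{active} in a batch if $p_a(t)\ge\rho^{-15}/N$ there.
\end{definition}

\begin{definition}
Arm $a$ \emph{jumps} in the earliest of the first $b$ batches, if any, in which it is pulled at least $H\rho^{-10}/b$ times. Let $u_a$ be its number of pulls in that batch and $\nu_a$ its count at the end of it, so that $\nu_a\le bu_a$. With $\nu=\nu_a$, $z=\sqrt{\nu/L}$ and $F_y$ the distribution function of $\Bin(\nu+1,y)$, define
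\[
I_a=\{y\in[0,1]:\ F_y(S_{a,\nu}+z)\ge\alpha,\ F_y(S_{a,\nu}-z)\le\alpha'\}.
\]
This is a closed interval, possibly empty, because $F_y$ is continuous and nonincreasing in $y$. If $a$ does not jump, let $I_a=\emptyset$.
\end{definition}

\subsection{Analysis}

Low regret forces most arms to be explored both early and late.

\begin{lemma}\label{lem:explore}
Let $t_1=\lceil T\rho^{-4}\rceil$. All arms outside a negligible set satisfy
\[
H\rho^{-10}\le n_a(t_1)\le H\rho^{-3}\qquad\text{and}\qquad n_a(T)\ge H\rho^{-2}.
\]
\end{lemma}
\begin{proof}
At most $2N/\rho$ arms violate the upper bound. Let $(n,t)$ be $(H\rho^{-10},t_1)$ or $(H\rho^{-2},T)$. In both cases $t\ge\rho\sqrt{NTn}$. Consider the event $E=\{n_a(t)<n,\ k_a(t)\le t/2\}$. Let $\Pr'$ be the law when $\mu_a$ is raised by $\Delta=(nL)^{-1/2}$. The regret on that instance is at least $\Delta t\Pr'(E)/4$, so $\Pr'(E)\le4L^{-1/2}$. The event $E$ depends on the table of arm $a$ only through its first $\lfloor n\rfloor$ entries. Pinsker's inequality gives $\Pr(E)\le\Pr'(E)+C\Delta\sqrt n=O(L^{-1/2})$. Finally, at most one arm has $k_a(t)>t/2$.
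\end{proof}

\begin{lemma}\label{lem:cover}
On $\mathcal A$, every arm outside a negligible set has $y_j\in I_a$ for some $j\le b$.
\end{lemma}
\begin{proof}
Discard the exceptional arms of Lemma~\ref{lem:explore}. Each of the following properties also fails only on a negligible set.
\begin{enumerate}
\item Arm $a$ is pulled at most $\delta$ times while inactive. The expected number of such pulls is at most $H\rho^{-15}$, so Markov's inequality applies.
\item In each batch $j\le b$ in which $a$ is active, $2\alpha\le f_a(n_a(t),y_j)\le\alpha'/2$. The lower bound always holds, as $p_a(t)\le f_a(n_a(t),y_j)+G_t(y_j)$. Moreover $\sum_af_a(n_a(t),y_j)\le-\ln G_t(y_j)=2L$. So at most $4bLN/\rho^3=o(N)$ arms violate the upper bound.
\item $|S_{a,n}-n/2|\le\sqrt{nL}$ for all $n\in[H\rho^{-11},H]$. Kolmogorov's inequality on each of $O(\ln L)$ dyadic ranges bounds the failure probability by $O(\ln L/L)$.
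\item If $a$ jumps, then $|S_{a,\nu_a+i}-S_{a,\nu_a}-i/2|\le\sqrt{\delta L}$ for all $0\le i\le\delta$. The rewards after the jump are fresh, so Kolmogorov's inequality bounds the failure probability by $1/L$.
\end{enumerate}

Assume $\mathcal A$ and take a remaining arm. By Lemma~\ref{lem:explore}, it jumps in a batch that ends before $t_1$, and $\nu=\nu_a\in[H\rho^{-11},H\rho^{-3}]$. In particular $\delta\le\nu/L^3$. Since $n_a(T)>\nu+\delta$, property 1 shows that $a$ is active in a later batch. In the first such batch $j$, its observed count is $n=\nu+i$ with $0\le i\le\delta$. Put $y=y_j$.

By property 2, $f_a(n,y)=\Pr(\Bin(n+1,y)\le S_{a,n})$ lies in $(N^{-2},1-N^{-2})$. Hoeffding's inequality then forces $|S_{a,n}-(n+1)y|\le\sqrt{(n+1)L}$. By property 3, $|y-1/2|\le C\sqrt{L/\nu}$. By property 4,
\[
|S_{a,n}-S_{a,\nu}-iy|\le\sqrt{\delta L}+C\delta\sqrt{L/\nu}\le C\sqrt{\delta L}.
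\]
An independent $\Bin(i,y)$ variable is within $\sqrt{\delta L}$ of $iy$, except with probability $2N^{-2}$. As $\sqrt{\delta L}\le z/\sqrt L$, it is then within $z$ of $S_{a,n}-S_{a,\nu}$. Splitting the $n+1$ trials into $\nu+1$ and $i$ trials gives
\[
F_y(S_{a,\nu}-z)-2N^{-2}\le f_a(n,y)\le F_y(S_{a,\nu}+z)+2N^{-2}.
\]
With property 2, this shows that $y\in I_a$.
\end{proof}

The noise in the jumps, however, scatters the intervals too widely for $b$ points to meet most of them.

\begin{lemma}\label{lem:scatter}
The set of arms for which $I_a$ contains some $y_j$ with $j\le b$ is negligible.
\end{lemma}
\begin{proof}
Fix $y\in[0,1]$ and $\nu\ge H\rho^{-11}$, so that $z\ge1$. We first count the values of $S_{a,\nu}$ for which $y\in I_a$. Let $s_-$ be the least integer with $F_y(s_-)\ge\alpha$, and $s_+$ the greatest with $F_y(s_+)\le\alpha'$. The values in question lie in $[s_--z,\ s_++1+z]$.

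Suppose $s_+>s_-$, and let $s_0>s_+$ be the least integer with $F_y(s_0)\ge1/2$. Since $F_y(s_+)>N^{-2}$, Hoeffding's inequality gives $s_0-s_+\le C\sqrt{\nu L}$. The binomial distribution function is log-concave on the integers, so
\[
\frac{\ln(\alpha'/\alpha)}{s_+-s_-}\ge\frac{\ln F_y(s_+)-\ln F_y(s_-)}{s_+-s_-}\ge\frac{\ln F_y(s_0)-\ln F_y(s_+)}{s_0-s_+}\ge\frac{L/2}{C\sqrt{\nu L}} .
\]
As $\ln(\alpha'/\alpha)=O(\ln L)$, there are in all cases at most $C\sqrt{\nu/L}\,\ln L$ such values.

Fix $j\le b$, and condition on everything the policy has seen or drawn just before the query that ends batch $j$. This determines the set $J$ of arms that jump in batch $j$, together with their $u_a$ and $\nu_a$. The sums $S_{a,\nu_a}$, $a\in J$, are then independent translates of $\Bin(u_a,1/2)$ variables. Their atoms are at most $u_a^{-1/2}\le\sqrt{b/\nu_a}$. So the intervals $I_a$, $a\in J$, are independent, and each contains any given point with probability at most
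\[
p=C\sqrt{b/L}\,\ln L .
\]

The largest number of these intervals that share a point is attained at the left endpoint of one of them. Condition on that interval, apply Hoeffding's inequality to the others, and take a union bound over its at most $N$ choices. Except with probability $1/N$, no point lies in more than $1+p|J|+\sqrt{NL}$ of the intervals.

The sets $J$ of different batches are disjoint. So, except with probability $b/N$, no point lies in more than $pN+b(1+\sqrt{NL})$ of all the intervals $I_a$. Any $b$ points, however they are chosen, then meet at most
\[
bpN+b^2(1+\sqrt{NL})=O(NL^{-1/8}\ln L)=o(N)
\]
of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
On $\mathcal A$, the negligible sets of Lemmas~\ref{lem:cover} and~\ref{lem:scatter} cover all $N$ arms. Hence $\Pr(\mathcal A)=o(1)$.
\end{proof}

\end{document}
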